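\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sP}{\mathsf{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Uniqueness and Convergence of Mean Field Equilibria\\ in a Cellular Scheduling Auction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the scheduling game of Manjrekar, Ramaswamy, Reddyvari and Shakkottai, in which apps with private queues bid for service in repeated second-price auctions. They proved that a stationary mean field equilibrium (MFE) exists. We prove that it is unique, for every survival probability in $(0,1)$ and any finite number of app classes. We assume increasing, strictly convex costs of polynomial growth, atomless arrival and regeneration laws with the corresponding moments, and a regeneration law of full support. Each atomless initial law with the same moments starts exactly one time-dependent equilibrium, which converges to the MFE. The convergence is geometric under further conditions on densities, moments and curvature. If agents start independently and observe only the past auctions in their own cells, then every asymptotic Nash equilibrium of the finite systems converges to this time-dependent equilibrium at each fixed time. With one class, the MFE exists and is unique without any condition on atoms or support, and a decentralized iteration finds it at a geometric rate. With two classes, atoms can destroy existence.
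\end{abstract}

\section{Introduction}

A cellular base station must repeatedly choose which of several apps to serve. Rules based on backlog, such as max-weight \cite{TE} and Longest-Queue-First (LQF), work well when the backlog is known. On the uplink it is private, and an app gains by overstating it.

Manjrekar \emph{et al.} \cite{MRRS} proposed selling each slot in a second-price auction. Their main theorem states that the resulting mean field game has a stationary equilibrium. Bids increase with queue length, so identical apps are served in LQF order. They note that existence extends to finitely many cost functions, and they sketch a proof that the equilibrium is approximately Nash in a large finite system.

Existence alone does not tell an operator what the auction will do. High expected prices make service today more valuable, which raises bids. Could several price levels, or several priority orders among classes, sustain themselves? Could forward-looking apps produce price cycles? Could a large finite system have equilibria that the mean field model misses? We show that the answer to the first two questions is no, under assumptions weaker than those used in \cite{MRRS}. The answer to the third is also no at each fixed time, provided that apps start independently and see only their own past auctions.

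\subsection*{Mean Field Games}

In a mean field game, each agent responds to a distribution of opponents, and equilibrium requires the responses to reproduce that distribution \cite{JR,LL}. For auctions and related mechanisms with evolving private states, \cite{MRRS,IJS,Li} establish existence and approximation results. We know of no earlier uniqueness theorem for the scheduling game.

The usual criteria do not apply directly. Guo \emph{et al.} \cite{Guo} assume that the best response and the population update compose to a contraction. Light and Weintraub \cite{LW} use a compact state space and transitions that are stochastically increasing in the agent's state. That property can fail here, because a longer queue is more likely to be served. Lasry and Lions \cite{LL} assume a monotone coupling through costs, whereas rival bids affect both payments and transitions.

We do use the Lasry--Lions pairing of value differences with distribution differences. Its use to obtain geometric convergence in discrete time is due to Gomes \emph{et al.} \cite{GMS}, for finite state spaces. Our main observation is that the pairing is monotone here because the distribution of win probabilities across the population is the same in every equilibrium. This determines the allocation. An envelope formula, in the spirit of \cite{MS}, then recovers the bids. For one class we also use the fact that increasing bids make the state dynamics independent of the bid function. That idea is familiar from auction markets in which winners leave; see, for example, \cite{LMV}.

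Limits of finite-player equilibria need separate care \cite{Lacker}. Doncel \emph{et al.} \cite{DGG} prove convergence for finite state games when strategies depend only on time and the agent's own state. They also show that it can fail when the population is observed. We allow asymmetric strategies that depend on private histories. As in anti-folk theorems \cite{PRU}, the proof rests on the small influence of any one agent.

\subsection*{Overview of Paper}

Section~\ref{sec:model} gives the model and the assumptions. Section~\ref{sec:bid} derives the envelope formula and shows that every equilibrium is truthful. The main theorem, on uniqueness and long-run convergence, is stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proof}. Section~\ref{sec:finite} identifies the fixed-time limits of finite systems with local observations. Section~\ref{sec:single} treats one class without conditions on atoms or support, and gives a convergent algorithm for that case. The appendices contain the rate estimate and a two-class example with atoms that has no MFE.

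\section{Mean Field Game Model}\label{sec:model}

There are $N$ cells and $n=NM$ devices, where $M\ge2$. Each device runs one app at a time, and the apps are the agents. In every slot $t=0,1,\dots$, the devices are split afresh, uniformly at random, into cells of size $M$.

\emph{Auction System:} Bids lie in $\R^+=[0,\infty)$. In each cell the highest bidder receives one unit of service and pays the highest rival bid. Ties are broken uniformly at random.

\emph{Queueing System:} An agent has a state $s=(k,q)\in\cS=\mathcal K\times\R^+$, where $k$ is its class, $\mathcal K$ is finite, and $q$ is its queue length. Write $s+a=(k,q+a)$ and $s^-=(k,(q-1)^+)$. The agent incurs the holding cost $C(s)=C_k(q)$, and moves to $s^-$ if it wins. With probability $\beta\in(0,1)$ it then survives and receives new work $A\sim\Phi_k$, where $A\ge0$. Otherwise it is replaced by a new app whose state has law $\Psi$. These draws are independent of the past. Each agent minimizes its expected lifetime holding costs plus payments.

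\begin{assumption}\label{as1}
Each $C_k:\R^+\to\R^+$ is continuous, increasing, strictly convex and $O(q^m)$, where $m\ge1$. The laws $\Phi_k$ and $\Psi$ have finite $m$th moments.
\end{assumption}

\begin{assumption}\label{as2}
The laws $\Phi_k$ and $\Psi$ have no atoms, and $\Psi$ has support $\cS$.
\end{assumption}

Assumption~\ref{as1} is in force throughout. Both assumptions hold in \cite{MRRS}, which also requires bounded arrivals and bounded densities. (The moments of $\Psi$ are used there in the appendix, to bound the mean bid.) The next assumption is needed only for the geometric rate in Theorem~\ref{thm:main}.

\begin{assumption}\label{as3}
The laws $\Phi_k$ and $\Psi$ have bounded densities and finite moments of order $2m$. The density $\psi$ of $\Psi$ is positive almost everywhere. For some $\alpha>0$, each $C_k(q)-\alpha q^2$ is convex.
\end{assumption}

We write $\nu(f)=\int f\,d\nu$. Primes denote derivatives in $q$, and relations between derivatives hold almost everywhere. Define
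\[
\sA f(s)=\beta\,\E f(s+A),\qquad \Delta f(s)=f(s)-f(s^-).
\]
Fix any $\lambda\in(\beta,1)$. Choose $L\ge1$ such that $\beta\,\E(1+A/L)^m\le\lambda$ in every class, and put $w(s)=(L+q)^m$. Then
\begin{equation}\label{eq:drift}
\sA w\le\lambda w,\qquad \sA w'\le\lambda w'.
\end{equation}
Let $\|f\|_w=\sup|f|/w$ and $\|v\|_{w'}=\operatorname{ess\,sup}|v|/w'$. Both $\|C\|_w$ and $\|C'\|_{w'}$ are finite, since $C_k'(q)\le C_k(2q+1)/(q+1)$. The letter $K$ denotes constants that may depend on the model, on $\lambda$ and on the initial law. They never depend on time, on the belief or on $N$.

\subsection{Agent's decision problem}

A \emph{belief} is a sequence $(\rho_t)_{t\ge0}$ of bid laws, which we identify with their distribution functions. For compactness arguments we allow laws on $[0,\infty]$. The agent expects its rivals at time $t$ to bid independently from $\rho_t$. If $Y$ is the largest of $M-1$ draws from $\rho$, put
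\[
U_\rho(z)=\E(z-Y)^+=\int_0^{z^+}\rho(y)^{M-1}dy .
\]
The Bellman operator is
\begin{equation}\label{eq:T}
T_\rho f(s)=C(s)+\E\min\{\sA f(s),\,\sA f(s^-)+Y\}
=C(s)+\sA f(s)-U_\rho(\Delta\sA f(s)).
\end{equation}
By the first expression and \eqref{eq:drift}, it is a $\lambda$-contraction in $\|\cdot\|_w$. Hence $V_t=\lim_{j\to\infty}T_{\rho_t}\cdots T_{\rho_j}C$ exists, uniformly over beliefs. It is the only solution of
\begin{equation}\label{eq:bellman}
V_t=T_{\rho_t}V_{t+1},\qquad \sup_t\|V_t\|_w<\infty,
\end{equation}
and $0\le V_t\le Kw$. We set
\[
\theta_t=\Delta\sA V_{t+1},\qquad p_t(s)=\rho_t(\theta_t(s))^{M-1}.
\]
Thus $\theta_t(s)$ is the value of winning. If $\rho_t$ has no atoms, $p_t(s)$ is the probability of winning with the bid $\theta_t(s)$.

\subsection{State distribution}

If the state after service has law $\nu$, the next state has the law $\Lambda\nu$ given by
\[
(\Lambda\nu)(f)=(1-\beta)\Psi(f)+\nu(\sA f).
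\]
Under Assumption~\ref{as2}, $\Lambda\nu$ has no atoms. For a law $\mu$ of (state, bid) pairs, let $\Gamma(\mu)$ be the law of the next state of a member of a cell whose $M$ pairs are i.i.d.\ with law $\mu$. If $\mu$ has state marginal $\Pi$, then
\begin{equation}\label{eq:moment}
\Gamma(\mu)(w)\le(1-\beta)\Psi(w)+\lambda\Pi(w).
\end{equation}

\begin{lemma}\label{lem:gamma}
Suppose that the $M$ pairs in a cell converge jointly in law to $\mu^{\otimes M}$, and that the bid marginal of $\mu$ has no atoms. Then the law of each member's next state converges weakly to $\Gamma(\mu)$.
\end{lemma}
\begin{proof}
The states after service are continuous functions of the pairs wherever the bids are distinct, which holds $\mu^{\otimes M}$-a.e. Apply the continuous mapping theorem and the weak continuity of $\Lambda$.
\end{proof}

\subsection{Mean field equilibrium}

Following \cite{JR}, we work with joint laws, so that randomized bids are included.

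\begin{definition}\label{def:mfe}
Let $\mu_t$, $t\ge0$, be laws on $\cS\times\R^+$ with state marginals $\Pi_t$ and bid marginals $\rho_t$. They form an \emph{equilibrium path} from $\Pi_0$ if, for every $t$,
\begin{enumerate}
\item for $\mu_t$-a.e.\ $(s,x)$, the bid $x$ is optimal in state $s$ at time $t$ under the belief $(\rho_j)$; and
\item $\Pi_{t+1}=\Gamma(\mu_t)$.
\end{enumerate}
An \emph{MFE} is a constant equilibrium path.
\end{definition}

Write $[\Pi,\theta]$ for the law of $(S,\theta(S))$ when $S\sim\Pi$. Every MFE in the sense of \cite{MRRS} is an MFE of this form. In any MFE a queue is at most its regeneration value plus the later arrivals, so
\begin{equation}\label{eq:B}
\Pi(w)\le(1-\beta)\sum_{j\ge0}\Psi(\sA^jw)\le B:=\frac{1-\beta}{1-\lambda}\Psi(w).
\end{equation}
We call $\Pi_0$ \emph{admissible} if it has no atoms and $\Pi_0(w)<\infty$. Under Assumption~\ref{as2}, the state law of every MFE is admissible.

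\section{Properties of Optimal Bid Function}\label{sec:bid}

This section uses only Assumption~\ref{as1}. For a function $v$ on $\cS$ and a measurable $p:\cS\to[0,1]$, put
\[
\nabla v(s)=v(s)-v(s-1),\qquad \sP_pv(s)=(1-p(s))v(s)+p(s)v(s-1),
\]
where $v(s-1)=0$ if $q<1$. Then $(\Delta f)'=\nabla f'$, and $\sP_p\sA$ has norm at most $\lambda$ for $\|\cdot\|_{w'}$.

Call $f$ \emph{regular} if it is locally Lipschitz, $\|f'\|_{w'}<\infty$, and $\Delta(f-C)$ is nondecreasing in $q$. Monotonicity of the bid under a constant belief was shown in \cite{MRRS}. We need the following more precise statement.

\begin{lemma}\label{lem:env}
If $f$ is regular, then $\theta=\Delta\sA f$ vanishes at $q=0$ and satisfies $\theta'\ge\nabla\sA C'>0$. Moreover, $T_\rho f$ is regular, and
\begin{equation}\label{eq:env}
(T_\rho f)'=C'+\sP_p\sA f',\qquad p=\rho(\theta)^{M-1}.
\end{equation}
For every belief, $V_t$ is regular. The function $\theta_t$ is continuous and strictly increasing in $q$, with $\theta_t'\le Kw'$ and $0\le\theta_t\le Kw$.
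\end{lemma}
\begin{proof}
Consider the cone of functions $v$ with $\|v\|_{w'}<\infty$ and $\nabla v\ge0$. Its elements are nonnegative. It is preserved by $\sA$, because $\nabla\sA v$ equals $\sA\nabla v$ for $q\ge1$ and $\sA v$ for $q<1$. It is preserved by $\sP_p$, because
\[
\nabla\sP_pv(s)=(1-p(s))\nabla v(s)+p(s-1)\nabla v(s-1),
\]
where the last term is absent for $q<1$.

The cone contains $C'$ and $f'-C'$. By Fubini's theorem $(\sA f)'=\sA f'$, so $\theta'=\nabla\sA f'\ge\nabla\sA C'$. The last function is positive for $q>0$, since $C$ is increasing and strictly convex. Substitution gives $U_\rho(\theta(k,q))=\int_0^q(p\theta')(k,u)\,du$, and \eqref{eq:env} follows from \eqref{eq:T}. Hence $(T_\rho f-C)'$ lies in the cone, and $T_\rho f$ is regular.

It follows that every $T_{\rho_t}\cdots T_{\rho_j}C$ is regular, with derivative between $0$ and $\|C'\|_{w'}w'/(1-\lambda)$. The resulting bound on increments and the monotonicity of $\Delta(f-C)$ both pass to pointwise limits. This proves the claims about $V_t$ and $\theta_t$.
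\end{proof}

The next lemma shows, in particular, that the functions $p_t$ determine the bids.

\begin{lemma}\label{lem:sens}
\begin{enumerate}
\item If beliefs converge weakly on $[0,\infty]$ at each time, then each $\theta_t$ converges locally uniformly to the bid function of the limiting belief.
\item For any two beliefs,
\begin{equation}\label{eq:sens}
\|\theta_t-\tilde\theta_t\|_\infty\le\sum_{j>t}\beta^{j-t}\int_{\cS}|p_j-\tilde p_j|\,\tilde\theta_j'\,ds .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
1) The functions $U_{\rho_j}$ are $1$-Lipschitz and converge pointwise. By induction and dominated convergence, each $T_{\rho_t}\cdots T_{\rho_j}C$ converges pointwise. These approximate $V_t$ uniformly over beliefs, so $V_t$ and $\theta_t$ converge pointwise. The bound on $\theta_t'$ makes the convergence locally uniform.

2) Define
\[
\langle v\rangle=\sum_k\int_0^1\sup_{l=0,1,\dots}|v(k,x+l)|\,dx\le\int_{\cS}|v|\,ds.
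\]
Then $\langle\sP_pv\rangle\le\langle v\rangle$. Also $\langle\sA v\rangle\le\beta\langle v\rangle$, since translation modulo $1$ preserves Lebesgue measure. By \eqref{eq:env},
\begin{equation}\label{eq:diff}
V_j'-\tilde V_j'=\sP_{p_j}\sA(V_{j+1}'-\tilde V_{j+1}')-(p_j-\tilde p_j)\tilde\theta_j'.
\end{equation}
Iterating expresses $\sA(V_{t+1}'-\tilde V_{t+1}')$ as a series that converges in $\|\cdot\|_{w'}$. Estimating term by term bounds $\langle\sA(V_{t+1}'-\tilde V_{t+1}')\rangle$ by the right side of \eqref{eq:sens}. Finally, $\theta_t(s)-\tilde\theta_t(s)$ is the integral of this function over $[(q-1)^+,q]$, an interval of length at most one.
\end{proof}

Suppose that a bidder has value $Z$, highest rival bid $Y$ and win indicator $I$. Its \emph{regret} is
\[
R=(Z-Y)^+-I(Z-Y)\ge0,
\]
which vanishes if it bids $Z$. The following identity does not require the belief to be correct.

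\begin{lemma}\label{lem:cost}
Fix a belief. Consider an agent alive at time $t$, with $\E w(S_t)<\infty$, that takes part in any sequence of auctions with finite, nonanticipating bids. Let $\chi_j$ indicate that it is still alive at time $j$. Let $R_j$ be its regret for the value $Z_j=\theta_j(S_j)$. Its expected remaining cost is
\begin{equation}\label{eq:cost}
\E V_t(S_t)+\sum_{j\ge t}\E[\chi_jR_j]+\sum_{j\ge t}\delta_j,\qquad
\delta_j=\E\big[\chi_j\big(U_{\rho_j}(Z_j)-(Z_j-Y_j)^+\big)\big],
\end{equation}
and $|\delta_j|\le K\lambda^{j-t}\E w(S_t)$.
\end{lemma}
\begin{proof}
We have $\E[\chi_{j+1}V_{j+1}(S_{j+1})]=\E[\chi_j(\sA V_{j+1}(S_j)-I_jZ_j)]$. So \eqref{eq:bellman} gives
\[
\E[\chi_j(C(S_j)+I_jY_j)]=\E[\chi_jV_j(S_j)]-\E[\chi_{j+1}V_{j+1}(S_{j+1})]+\E[\chi_jR_j]+\delta_j .
\]
Sum over $j$, using $\E[\chi_jw(S_j)]\le\lambda^{j-t}\E w(S_t)$ and $|\delta_j|\le\E[\chi_jZ_j]$.
\end{proof}

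When the rivals do bid according to the belief, $\delta_j=0$. Hence $V_t$ is the optimal cost, and a bid is optimal exactly when its expected regret is zero.

\begin{corollary}\label{cor:truth}
Condition 1 of Definition~\ref{def:mfe} holds if and only if $\mu_t=[\Pi_t,\theta_t]$.
\end{corollary}
\begin{proof}
Truthful bids have no regret. For the converse, fix $a<b$ and consider the two sets of pairs
\begin{equation}\label{eq:sets}
\{(s,x):x\le a,\ \theta_t(s)\ge b\},\qquad\{(s,x):\theta_t(s)\le a,\ x\ge b\}.
\end{equation}
If a whole cell lies in the first set, a loser has regret at least $b-a$. If it lies in the second, the winner does. Under Condition 1 both sets must therefore be $\mu_t$-null. Take the union over rational $a<b$.
\end{proof}

\section{Uniqueness of MFE}\label{sec:main}

We can now state the main result. Here $|\sigma|$ is the total variation measure of $\sigma$, so $|\sigma|(w)$ dominates the total variation norm.

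\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as1} and~\ref{as2} hold, with any $\beta\in(0,1)$, any $M\ge2$ and any finite set of classes.
\begin{enumerate}
\item There is exactly one MFE. It has the form $[\Pi^*,\theta^*]$, and its bid distribution $\rho^*$ is continuous with finite mean.
\item From every admissible $\Pi_0$ there is exactly one equilibrium path. Along it, $|\Pi_t-\Pi^*|(w)\to0$, $\|\rho_t-\rho^*\|_\infty\to0$, and $\theta_t\to\theta^*$ locally uniformly.
\item If also Assumption~\ref{as3} holds and $\Pi_0(w^2)<\infty$, there are $K<\infty$ and $r<1$ such that
\[
|\Pi_t-\Pi^*|(w)+\|\rho_t-\rho^*\|_\infty+\|\theta_t-\theta^*\|_\infty\le Kr^t .
\]
\end{enumerate}
\end{theorem}

For existence we use the Schauder--Tychonoff theorem \cite{AB}: a continuous map of a nonempty compact convex subset of a locally convex Hausdorff space into itself has a fixed point. Statements 1 and 2 are proved in the next section, and Statement 3 in Appendix~\ref{app:rate}.

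\section{MFE Uniqueness: Proof}\label{sec:proof}

Each level set of a bid function $\theta_t$ is finite. So the bid marginal of $[\Pi,\theta_t]$ has no atoms whenever $\Pi$ has none.

\subsection{Existence}

Fix an admissible $\Pi_0$. The beliefs form a compact, convex, metrizable set in the product of the weak topologies. Given a belief, compute $(\theta_t)$ and define $\mu_t=[\Pi_t,\theta_t]$ and $\Pi_{t+1}=\Gamma(\mu_t)$ recursively. Map the belief to the sequence of bid marginals of the $\mu_t$. Every $\Pi_t$ is atomless, so this map is continuous by Lemmas~\ref{lem:gamma} and~\ref{lem:sens} and induction on $t$. A fixed point gives an equilibrium path.

For an MFE, let $\mathcal Q=\{\Lambda\nu:\nu(w)\le B\}$, with $B$ as in \eqref{eq:B}. This is a nonempty, convex, weakly compact set of atomless laws, each satisfying $\Pi(w)\le B$. For a law $\rho$ on $[0,\infty]$, let $\theta^\rho$ be the bid function of the constant belief $\rho$. For $\Pi\in\mathcal Q$, send $(\rho,\Pi)$ to the pair consisting of the bid marginal of $[\Pi,\theta^\rho]$ and the law $\Gamma([\Pi,\theta^\rho])$. The latter lies in $\mathcal Q$, because service does not increase $w$. The same two lemmas give continuity. A fixed point is an MFE, which we denote by stars.

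\subsection{Comparison of two equilibrium paths}

Take two equilibrium paths with admissible initial laws, and mark the second by tildes. By Corollary~\ref{cor:truth} and \eqref{eq:moment}, their bid distributions are continuous with bounded means. Their state laws satisfy $\sup_t\Pi_t(w)<\infty$ and
\begin{equation}\label{eq:forward}
\Pi_{t+1}(f)=(1-\beta)\Psi(f)+\Pi_t(\sA f-p_t\Delta\sA f).
\end{equation}
Put $\sigma_t=\Pi_t-\tilde\Pi_t$. Subtraction gives
\[
\sigma_{t+1}(f)=\sigma_t(\sA f-\tilde p_t\Delta\sA f)-\Pi_t\big((p_t-\tilde p_t)\Delta\sA f\big).
\]
Taking the supremum over $|f|\le u$, we obtain
\begin{equation}\label{eq:tv}
|\sigma_{t+1}|(u)\le\lambda|\sigma_t|(u)+2\,\Pi_t(u\,|p_t-\tilde p_t|),\qquad u\in\{1,w\}.
\end{equation}
By symmetry, $\tilde\Pi_t$ may replace $\Pi_t$ in the last term.

Let $G_t=\rho_t^{M-1}$, with quantile function $G_t^{-1}$. The expected payment needed to win with probability $a\in[0,1]$ is $\kappa_t(a)=\int_0^aG_t^{-1}(u)\,du<\infty$. The loss from choosing $a$ in place of $p_t(s)$ is
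\[
g_t(s,a)=\int_{p_t(s)}^a\big(G_t^{-1}(u)-\theta_t(s)\big)\,du .
\]
Since $G_t(G_t^{-1}(u))=u$ and $G_t(\theta_t(s))=p_t(s)$, the integrand has the sign of $u-p_t(s)$. Hence $g_t(s,a)>0$ unless $a=p_t(s)$.

Suppose that $G_t$ varies by at most $\epsilon$ on intervals of length $\delta$. Then the integrand exceeds $\delta$ in absolute value when $|u-p_t(s)|>\epsilon$. Therefore
\begin{equation}\label{eq:gap}
g_t(s,a)\ge\delta\,\big(|a-p_t(s)|-\epsilon\big).
\end{equation}

\begin{lemma}\label{lem:mono}
The quantity $H_t=\sigma_t(V_t-\tilde V_t)$ satisfies $|H_t|\le K|\sigma_t|(w)$ and
\begin{equation}\label{eq:mono}
H_t-H_{t+1}=\int g_t(s,\tilde p_t(s))\,\tilde\Pi_t(ds)+\int\tilde g_t(s,p_t(s))\,\Pi_t(ds).
\end{equation}
\end{lemma}
\begin{proof}
The bound follows from $0\le V_t,\tilde V_t\le Kw$. Since $U_{\rho_t}(\theta_t)=p_t\theta_t-\kappa_t(p_t)$, the Bellman equation gives
\begin{align*}
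V_t&=C+\kappa_t(p_t)+\sA V_{t+1}-p_t\Delta\sA V_{t+1},\\
V_t+g_t(\cdot,\tilde p_t)&=C+\kappa_t(\tilde p_t)+\sA V_{t+1}-\tilde p_t\Delta\sA V_{t+1}.
\end{align*}
Integrate the first line against $\Pi_t$ and the second against $\tilde\Pi_t$, and subtract.

Under $\Pi_t$ the bid $\theta_t$ has the continuous distribution function $\rho_t$, so $\rho_t(\theta_t)$ is uniform on $[0,1]$. The same holds for the second path. Consequently
\[
\Pi_t(\kappa_t(p_t))=\int_0^1\kappa_t(u^{M-1})\,du=\tilde\Pi_t(\kappa_t(\tilde p_t)),
\]
and the payments cancel. Apply \eqref{eq:forward} to both paths with $f=V_{t+1}$. The regeneration terms also cancel, leaving
\[
\sigma_t(V_t)-\int g_t(s,\tilde p_t(s))\,\tilde\Pi_t(ds)=\sigma_t(C)+\sigma_{t+1}(V_{t+1}).
\]
Exchange the two paths and add. The terms $\pm\sigma_t(C)$ cancel, which proves \eqref{eq:mono}.
\end{proof}

\subsection{Convergence and uniqueness}

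\noindent\emph{Step 1: Convergence of the state laws.}
Take the second path to be the MFE constructed above. Since $H_t$ is bounded, the nonnegative terms in \eqref{eq:mono} are summable. In particular, $\Pi_t(g^*(\cdot,p_t))\to0$. The distribution function $G^*$ is uniformly continuous, so \eqref{eq:gap} gives $\Pi_t(|p_t-p^*|)\to0$.

Now \eqref{eq:tv} with $u=1$ yields $|\sigma_t|(1)\to0$. Hence $p_t\to p^*$ in $\Pi^*$-measure, and $\Pi^*(w|p_t-p^*|)\to0$ by dominated convergence. The symmetric form of \eqref{eq:tv} with $u=w$ gives $|\Pi_t-\Pi^*|(w)\to0$.

\smallskip
\noindent\emph{Step 2: Uniqueness of the allocation.}
Take two paths from the same admissible law. Then $H_0=0$, and $H_t\to0$ by Step 1. So every term in \eqref{eq:mono} vanishes, and $p_t=\tilde p_t$ holds $\Pi_t$-a.e. By \eqref{eq:tv}, $\Pi_t=\tilde\Pi_t$ for all $t$.

\smallskip
\noindent\emph{Step 3: Uniqueness of the bids.}
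For $t\ge1$ we have $\Pi_t\ge(1-\beta)\Psi$, so $\Pi_t$ has full support. The continuous functions $p_t$ and $\tilde p_t$ therefore agree everywhere. By \eqref{eq:sens}, $\theta_t=\tilde\theta_t$ for all $t\ge0$, and the two paths coincide. Any MFE has state law $\Pi^*$ by Step 1, so it is the unique path from $\Pi^*$. This proves Statement 1.

\smallskip
\noindent\emph{Step 4: Convergence of the bids.}
Any sequence of times tending to infinity has a subsequence $t_l$ along which the shifted beliefs $(\rho_{t_l+j})_{j\ge0}$ converge. Let $(\bar\rho_j)$ be the limit and $(\bar\theta_j)$ its bid functions. By Lemma~\ref{lem:sens} and Step 1, $\theta_{t_l+j}\to\bar\theta_j$ locally uniformly and $\mu_{t_l+j}\Rightarrow[\Pi^*,\bar\theta_j]$. This limit has bid marginal $\bar\rho_j$, and $\Gamma([\Pi^*,\bar\theta_j])=\Pi^*$ by Lemma~\ref{lem:gamma}.

The limits thus form an equilibrium path from $\Pi^*$. By Step 3, $\bar\rho_j=\rho^*$ and $\bar\theta_j=\theta^*$. Since $\rho^*$ is continuous, the weak convergence of $\rho_t$ is uniform. This proves Statement 2.\hfill$\square$

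\section{Approximation Results: Limits of Nash Equilibria}\label{sec:finite}

The approximation theorem of \cite{MRRS} starts from an MFE and produces an approximate equilibrium of the finite system. Here we prove a converse.

Let the $n=NM$ initial states be i.i.d.\ with law $\Pi_0$. A device's bid may be any measurable function of its label, the time, its states so far and its private random numbers. It may also depend on the labels, bids and outcomes in the cells that the device occupied earlier. The bid is placed before the current rivals are known. Strategies may differ between devices and may depend on $N$.

Given a strategy profile, consider the app running on device $i$ at time $t$. Let $\epsilon^N_{i,t}$ be the supremum of the reductions in its expected remaining cost that it can obtain by changing its bids from time $t$ on. A sequence of profiles is an \emph{asymptotic Nash equilibrium} if
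\[
\frac1n\sum_{i=1}^n\epsilon^N_{i,t}\to0\qquad\text{for every }t.
\]
Every sequence of Nash equilibria among the apps, and hence of perfect Bayesian equilibria, has this property. Let $\hat\mu_t$ be the empirical law of the $n$ (state, bid) pairs at time $t$, and let $\hat\rho_t$ be its bid marginal.

\begin{theorem}\label{thm:finite}
Let Assumptions~\ref{as1} and~\ref{as2} hold. Let $\Pi_0$ be admissible, with equilibrium path $\mu_t=[\Pi_t,\theta_t]$. In the finite systems just described:
\begin{enumerate}
\item For every asymptotic Nash equilibrium, every fixed $t$ and every bounded continuous $f$, we have $\hat\mu_t(f)\to\mu_t(f)$ in probability as $N\to\infty$.
\item The profiles in which every agent bids $\theta_t(s)$ form an asymptotic Nash equilibrium.
\end{enumerate}
\end{theorem}

Together with Theorem~\ref{thm:main}, this shows that the MFE is the only possible outcome when first $N$ and then $t$ tend to infinity. We begin with a concentration estimate that is uniform over strategies.

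\begin{lemma}\label{lem:conc}
For any profile and any measurable $f$ with values in $[0,1]$, we have $\operatorname{Var}\hat\mu_t(f)\le9(t+1)M^{2t}/n$. With the randomness held fixed, changing one device's strategy changes $\hat\mu_t(f)$ by at most $M^t/n$.
\end{lemma}
\begin{proof}
Collect each device's own randomness into one independent input. In each slot, let the cells be consecutive blocks of a uniform permutation, and break ties by position. Generate the permutation as the product of the transpositions $(l\ \xi_l)$, $2\le l\le n$, where the $\xi_l$ are independent and uniform on $\{1,\dots,l\}$. Changing one $\xi_l$ alters at most three positions, and so affects at most three cells in that slot.

A device with an altered history can affect only its own cell in the next slot. Thus the number of affected devices grows by a factor of at most $M$ per slot. This proves the second claim. It also shows that $\hat\mu_t(f)$ is a function of at most $(t+1)n$ independent inputs, each of which can change it by at most $3M^t/n$. The Efron--Stein inequality \cite{BLM} bounds the variance by half the sum of the squares of these changes.
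\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Take an asymptotic Nash equilibrium. Any subsequence has a further subsequence along which $\E\hat\rho_t$ converges weakly on $[0,\infty]$ for every $t$. In Steps 1--3, $(\rho_t)$ denotes this limiting belief, and $V_t,\theta_t$ are computed from it.

\smallskip
\noindent\emph{Step 1: The gain from deviating equals the regret.}
Fix $t$ and apply Lemma~\ref{lem:cost} to the app on device $i$, allowing it any deviation. Condition on the history $\mathcal G_j$ up to and including the bids at time $j$, before the cells are drawn. The rivals are then a sample without replacement from the other devices. Its law is within $M^2/n$ in total variation of a sample with replacement from all devices. By Lemma~\ref{lem:conc},
\[
\E\big|\mathbb P(Y_{i,j}\le y\mid\mathcal G_j)-\rho_j(y)^{M-1}\big|\le\zeta_j^N(y):=M|\E\hat\rho_j(y)-\rho_j(y)|+c_j/\sqrt n .
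\]
Here $\E\hat\rho_j$ refers to the original profile, and $c_j$ depends only on $j$ and $M$. Since $(Z-Y)^+=\int_0^Z\mathbf 1\{Y\le y\}\,dy$, for every $z>0$ we get
\[
|\delta_j|\le\int_0^z\zeta_j^N(y)\,dy+\E(Z_{i,j}-z)^+ .
\]
The integral tends to zero by bounded convergence. Also $Z_{i,j}\le Kw(\bar S_{i,j})$, where $\bar S_{i,j}$ is the state the device would have if it were never served. This bound is integrable, and its law does not depend on $i$, $N$ or the strategies.

Hence $\delta_j\to0$ uniformly over devices and deviations. The geometric bound in Lemma~\ref{lem:cost} gives the same for $\sum_{j\ge t}\delta_j$. A deviation does not change the first term of \eqref{eq:cost}, and bidding $\theta_j(S_{i,j})$ makes the second term zero. Therefore
\begin{equation}\label{eq:eps}
\epsilon^N_{i,t}=\sum_{j\ge t}\E[\chi_jR_{i,j}]+o(1),
\end{equation}
uniformly in $i$. In particular, $n^{-1}\sum_i\E R_{i,t}\to0$.

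\smallskip
\noindent\emph{Step 2: Bids become truthful.}
Let $\pi$ be the $\hat\mu_t$-mass of either set in \eqref{eq:sets}. By Jensen's inequality, the first cell lies wholly in that set with probability at least $(\E\pi)^M-M^2/n$. Its total regret is then at least $b-a$. The cells are exchangeable, so
\[
(b-a)\big((\E\pi)^M-M^2/n\big)\le\frac Mn\sum_i\E R_{i,t}\to0 .
\]
Thus $\E\pi\to0$. Let $(S,X)$ be the pair of a uniformly chosen device. The variables $\theta_t(S)$ are tight, by the bound in Step 1. The event $\{\theta_t(S)\le z,\ |X-\theta_t(S)|>2h\}$ is covered by finitely many of the sets \eqref{eq:sets} with $(a,b)=(lh,(l+1)h)$. So $X-\theta_t(S)\to0$ in probability.

\smallskip
\noindent\emph{Step 3: Identification of the limit.}
Define $\mu_t=[\Pi_t,\theta_t]$ and $\Pi_{t+1}=\Gamma(\mu_t)$ recursively from $\Pi_0$. Suppose that the state of a uniformly chosen device at time $t$ converges in law to $\Pi_t$, as it does for $t=0$. Step 2 gives $\E\hat\mu_t\Rightarrow\mu_t$. Lemma~\ref{lem:conc} then gives $\hat\mu_t(f)\to\mu_t(f)$ in probability for bounded continuous $f$.

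The law of the pairs in the first cell is within $M^2/n$ of $\E[\hat\mu_t^{\otimes M}]$, so it converges to $\mu_t^{\otimes M}$. Lemma~\ref{lem:gamma} and the exchangeability of cells complete the induction.

It follows that $\mu_t$ has bid marginal $\rho_t$. Hence $(\mu_t)$ is an equilibrium path from $\Pi_0$. By Theorem~\ref{thm:main} it does not depend on the subsequence, which proves Statement 1.

For Statement 2, let everyone use the bid functions of this path. The conclusion of Step 2 then holds exactly, so Step 3 gives $\E\hat\rho_t\Rightarrow\rho_t$. This is all that the derivation of \eqref{eq:eps} requires. Every regret is zero, so $\max_i\epsilon^N_{i,t}\to0$.
\end{proof}

\section{Computing the MFE for a Single Class}\label{sec:single}

With one class we can drop Assumption~\ref{as2}. This admits integer packet arrivals, as well as regeneration laws of bounded support like the one simulated in \cite{MRRS}. Identify a state law with its distribution function $F$, and define the LQF update by
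\[
\mathcal LF(x)=(1-\beta)\Psi([0,x])+\beta\,\E\hat F(x-A),\qquad
\hat F(x)=F(x)+\frac{F(x+1)^M-F(x)^M}{M}\quad(x\ge0),
\]
with $\hat F(x)=0$ for $x<0$.

Consider also the following iteration in the mean field system, started from $f_0=C$. In slot $t$:
\begin{enumerate}
\item Every agent bids according to $\vartheta_t=\Delta\sA f_t$, and the queues are updated.
\item The base stations announce the resulting bid distribution $\rho_t$.
\item The agents make one Bellman update, $f_{t+1}=T_{\rho_t}f_t$.
\end{enumerate}

\begin{theorem}\label{thm:single}
Suppose that there is one class and that Assumption~\ref{as1} holds. Then there is exactly one MFE. Its state law is the unique fixed point $F^*$ of $\mathcal L$ with finite $m$th moment, and
\begin{equation}\label{eq:series}
\theta^*(q)=\int_{(q-1)^+}^q\sum_{j\ge0}\sA(\sP_{p^*}\sA)^jC'(u)\,du,\qquad p^*=(F^*)^{M-1}.
\end{equation}
From every initial law with finite $m$th moment there is exactly one equilibrium path. For every $\lambda\in(\beta,1)$, this path and the above iteration from the same initial law satisfy
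\[
\int_0^\infty|F_t-F^*|\,w'\,dq+\|\theta_t-\theta^*\|_\infty+\|\vartheta_t-\theta^*\|_{w'}\le K\lambda^t .
\]
\end{theorem}
\begin{proof}
Suppose that all agents use one strictly increasing bid function. An agent lies in $(x,x+1]$ and wins with probability $(F(x+1)^M-F(x)^M)/M$, by symmetry, even when there are ties. So $\hat F$ is the law after service, and $\mathcal LF$ is the next state law.

The laws with finite $m$th moment form a complete space for the metric $d(F_1,F_2)=\int_0^\infty|F_1-F_2|\,w'\,dq$, and $\mathcal L$ maps this space into itself. Write $\hat F(x)=h_1(F(x))+h_2(F(x+1))$, where $h_1(u)=u-u^M/M$ and $h_2(u)=u^M/M$. Both functions are nondecreasing on $[0,1]$, so
\[
|h_1(u)-h_1(v)|+|h_2(u)-h_2(v)|=|u-v| .
\]
Since $w'$ is nondecreasing, $d(\hat F_1,\hat F_2)\le d(F_1,F_2)$. This is the standard $L^1$ estimate for monotone conservative maps \cite{CT}. By \eqref{eq:drift},
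\[
d(\mathcal LF_1,\mathcal LF_2)\le\int_0^\infty|\hat F_1-\hat F_2|\,\sA w'\,dq\le\lambda\,d(F_1,F_2).
\]
So $F^*$ exists and is unique, and $F_t=\mathcal L^tF_0$ satisfies $d(F_t,F^*)\le K\lambda^t$.

By Lemma~\ref{lem:env} and Corollary~\ref{cor:truth}, every equilibrium path from $F_0$ has state laws $F_t$, and $p_t=F_t^{M-1}$. Iterating \eqref{eq:env} shows that $V_t'$ must equal
\[
v_t=C'+\sum_{j\ge t}\sP_{p_t}\sA\cdots\sP_{p_j}\sA C' .
\]
This determines the bids, and proves uniqueness of the path. With \eqref{eq:B}, it also proves uniqueness of the MFE and formula \eqref{eq:series}.

For existence, define $v_t$ by this series with $p_t=F_t^{M-1}$, and put $W_t(q)=\int_0^qv_t$. Every term of the series lies in the cone used in Lemma~\ref{lem:env}, so $W_t$ is regular. Let $\theta_t=\Delta\sA W_{t+1}$, and let $\rho_t$ be its law under $F_t$. Then $\rho_t(\theta_t)=F_t$. By \eqref{eq:env}, $T_{\rho_t}W_{t+1}=W_t+c_t$ for a bounded sequence of constants $c_t$. Hence $V_t=W_t+\sum_{j\ge t}\beta^{j-t}c_j$ solves \eqref{eq:bellman}, and $[F_t,\theta_t]$ is an equilibrium path. It is constant when $F_0=F^*$.

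Finally,
\[
\int_0^\infty|p_t-p^*|\,(\theta^*)'\,dq\le K\,d(F_t,F^*)\le K\lambda^t,
\]
so \eqref{eq:sens} gives the bound on $\theta_t-\theta^*$. In the iteration every $f_t$ is regular, so the state laws are again $F_t$. As in \eqref{eq:diff},
\[
(f_{t+1}-V^*)'=\sP_{p_t}\sA(f_t-V^*)'-(p_t-p^*)(\theta^*)' .
\]
Thus $(f_t-V^*)'=u_1+u_2$, where $\|u_1\|_{w'}\le K\lambda^t$ and $\langle u_2\rangle\le K\sum_{j<t}\beta^{t-1-j}\lambda^j\le K\lambda^t$. Apply $\sA$ and integrate over $[(q-1)^+,q]$ to obtain the bound on $\vartheta_t-\theta^*$.
\end{proof}

In particular, the equilibrium queue law does not depend on the cost function, and the equilibrium bid is linear in it.

\section{Discussion and Concluding Remarks}

Under Assumptions~\ref{as1} and~\ref{as2}, the scheduling auction makes a single prediction for queue lengths, prices and priorities among classes. No smallness condition on $\beta$ or on the differences between classes is needed.

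The two parts of Assumption~\ref{as2} play different roles. The condition on atoms cannot simply be dropped along with the support condition: Appendix~\ref{app:ex} gives a two-class system that satisfies Assumption~\ref{as1} and has no MFE. Full support first enters the proof in Step 3 of Section~\ref{sec:proof}. Without it, equilibria still exist, and their state laws are still unique and converge. We do not know whether the bids then remain unique.

Two further questions remain open. The algorithm simulated in \cite{MRRS} solves the Bellman equation fully in every round. We have proved convergence only for the version with one update per slot, and only for one class. Also, Theorem~\ref{thm:finite} concerns fixed times, and we have not shown that the limits in $N$ and $t$ can be exchanged.

\appendices
\section{Proof of Statement 3 of Theorem~\ref{thm:main}}\label{app:rate}

Compare the path with the MFE, so that $\sigma_t=\Pi_t-\Pi^*$. Put
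\[
e_t=|\sigma_t|(w),\qquad a_t=\Pi_t(|p_t-p^*|^2)^{1/2},\qquad d_t=\|\theta_t-\theta^*\|_\infty,
\]
and define the tails
\[
\bar e_t^{\,2}=\sum_{j\ge t}e_j^2,\qquad\bar a_t^{\,2}=\sum_{j\ge t}a_j^2,\qquad\bar d_t=\sup_{j\ge t}d_j.
\]
We show that $\bar e_t\le Ke_t$. Distribution functions are extended by zero to the negative axis.

\smallskip
\noindent\emph{Step 1: Win probabilities and state laws.}
By Lemma~\ref{lem:env} and Assumption~\ref{as3},
\[
(\theta^*)'\ge\nabla\sA C'\ge2\alpha\beta\min\{1,\E A\}>0
\]
in each class. The law $\Pi^*$ has the form $\Lambda\nu$, so it has a bounded density. Hence $\rho^*$ has a bounded density $\varphi$, and $G^*$ has a finite Lipschitz constant $\ell$.

In \eqref{eq:gap} take $\epsilon=|a-p^*(s)|/2$ and $\delta=\epsilon/\ell$. This gives $g^*(s,a)\ge(a-p^*(s))^2/(4\ell)$. Summing \eqref{eq:mono} and using $H_j\to0$, we find that $\bar a_t$ is finite and
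\begin{equation}\label{eq:a1}
\bar a_t^{\,2}\le4\ell H_t\le4\ell\,e_t\|V_t-V^*\|_\infty .
\end{equation}
Applying \eqref{eq:moment} with exponent $2m$ and a larger $L$ shows that $\sup_t\Pi_t(w^2)<\infty$. So \eqref{eq:tv} and the Cauchy--Schwarz inequality give $e_{t+1}\le\lambda e_t+Ka_t$. By Young's convolution inequality,
\begin{equation}\label{eq:a2}
\bar e_t\le K(e_t+\bar a_t).
\end{equation}

\noindent\emph{Step 2: Value functions.}
From \eqref{eq:T},
\[
\|T_\rho f-T_{\rho^*}\tilde f\|_\infty\le\beta\|f-\tilde f\|_\infty+M\int|\rho-\rho^*|\,dx .
\]
Apply this to the finite compositions that define $V_t$ and $V^*$. We obtain
\[
\|V_t-V^*\|_\infty\le K\sup_{j\ge t}\int|\rho_j-\rho^*|\,dx.
\]
The bid laws have bounded means, so the right side is bounded. In particular, $\bar d_0<\infty$.

Let $\gamma_t$ be the distribution function of $\theta^*$ under $\Pi_t$, and put $D_t=|\gamma_t-\rho^*|$. Then
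\begin{equation}\label{eq:a3}
\gamma_t(x-d_t)\le\rho_t(x)\le\gamma_t(x+d_t),\qquad D_t\le e_t,\qquad\int D_t\,dx\le|\sigma_t|(\theta^*)\le Ke_t .
\end{equation}
Hence $\int|\rho_t-\rho^*|\,dx\le2d_t+Ke_t$, and
\begin{equation}\label{eq:a4}
\|V_t-V^*\|_\infty\le K(\bar d_t+\bar e_t).
\end{equation}

\noindent\emph{Step 3: Bid functions.}
To use \eqref{eq:sens} we must bound $b_t=\int_{\cS}|p_t-p^*|(\theta^*)'\,ds$ for $t\ge1$. The difficulty is that $a_t$ gives little control where the state density is small. Let $E_l=\{s:(\theta^*)'(s)>l\psi(s)\}$. Since $\Pi_t\ge(1-\beta)\Psi$, the complement of $E_l$ contributes at most $la_t/(1-\beta)$ to $b_t$.

On $E_l$, write $x=\theta^*(s)$. By \eqref{eq:a3}, $\rho_t(\theta_t(s))$ lies between $\gamma_t(x-2d_t)$ and $\gamma_t(x+2d_t)$. Therefore
\[
|p_t(s)-p^*(s)|\le M\Big(\int_{-2d_t}^{2d_t}\varphi(x+z)\,dz+D_t(x+2d_t)+D_t(x-2d_t)\Big).
\]
Change variables from $q$ to $x$ in each class. The contribution of $E_l$ is then at most $4M|\mathcal K|\eta_ld_t+Ke_t$, where
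\[
\eta_l=\sup_{|z|\le2\bar d_0}\int_{\theta^*(E_l)}\varphi(x+z)\,dx .
\]
The sets $E_l$ decrease to a null set, because $\psi>0$ almost everywhere. So do their images, because $\theta^*$ is locally Lipschitz and has finite level sets. The integrals defining $\eta_l$ are thus continuous functions of $z$ that decrease to zero as $l\to\infty$. By Dini's theorem, $\eta_l\to0$.

Fix $l$ such that $4M|\mathcal K|\eta_l\le(1-\beta)/2$. Then $b_t\le(1-\beta)d_t/2+K(a_t+e_t)$. Now \eqref{eq:sens} gives $\bar d_t\le\bar d_t/2+K(\bar a_t+\bar e_t)$. Since $\bar d_t$ is finite,
\begin{equation}\label{eq:a5}
\bar d_t\le K(\bar a_t+\bar e_t).
\end{equation}

\noindent\emph{Step 4: Conclusion.}
Combining \eqref{eq:a1}, \eqref{eq:a2}, \eqref{eq:a4} and \eqref{eq:a5} gives $\bar a_t^{\,2}\le Ke_t(e_t+\bar a_t)$. Hence $\bar a_t\le Ke_t$, and then $\bar e_t+\bar d_t\le Ke_t$. It follows that
\[
\bar e_t^{\,2}\le K(\bar e_t^{\,2}-\bar e_{t+1}^{\,2}).
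\]
So $\bar e_t$ decays geometrically, and with it $e_t$ and $d_t$. Finally, \eqref{eq:a3} gives $\|\rho_t-\rho^*\|_\infty\le\|\varphi\|_\infty d_t+e_t$.\hfill$\square$

\section{Two Classes with Atoms and No MFE}\label{app:ex}

Take $M=2$, $\beta=1/2$ and $A=0$. Let $C_1(q)=q^2$ and $C_2(q)=16q^2/5$. Let $\Psi$ put mass $1/2$ on each of $(1,2)$ and $(2,1)$. Suppose that an MFE exists. By Corollary~\ref{cor:truth} it is truthful.

Let $x,y,z$ be the bids in states $(1,1)$, $(1,2)$ and $(2,1)$. Let $\pi$ be the mass of $(1,2)$. Let $\pi_0$ be the mass of empty queues, which bid zero. Applying $\Delta$ to the Bellman equation gives
\[
x+U_\rho(x)=1,\qquad y+U_\rho(y)=3+U_\rho(x),\qquad z+U_\rho(z)=16/5 .
\]
So $0<x<\min\{y,z\}$, and $U_\rho(x)=\pi_0x=\pi_0/(1+\pi_0)$. Hence $y>z$ if and only if $\pi_0>1/4$.

By stationarity, the winners in state $(1,2)$ have mass $1/2-\pi$, and the winners with queue length one have mass $\pi_0$. Together these are all the winners with nonempty queues, whose mass is $(1-\pi_0^2)/2$. Thus $\pi=\pi_0+\pi_0^2/2$, and
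\begin{equation}\label{eq:ex}
y>z\iff\pi>9/32 .
\end{equation}

If $y>z$, the losers in state $(1,2)$ have mass $\pi^2/2$. Then $\pi=(1+\pi^2)/4$, so $\pi=2-\sqrt3<9/32$. This contradicts \eqref{eq:ex}.

Suppose instead that $y\le z$. The joint mass $\tau$ of $(1,2)$ and $(2,1)$ solves $\tau=1/2+\tau^2/4$, so $\tau=2-\sqrt2$. The two states have equal inflows, and $(1,2)$ is no more likely to win. Hence $\pi\ge\tau/2>9/32$, which again contradicts \eqref{eq:ex}. So there is no MFE.

\end{document}
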